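# An iterated logarithm for the merging of predictive and empirical distributions in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat p_n$ and $e_n$ be the predictive and the empirical distribution after $n$ terms of an exchangeable sequence in $\mathbb R^2$. We determine how fast they can merge in Wasserstein distance when the directing measure has a density $\tilde f$. For every prior, almost surely,
$$\limsup_{n\to\infty}\frac{n}{\log\log n}\,W_2^2(\hat p_n,e_n)\ \ge\ \frac{|\{\tilde f>0\}|}{4\pi}.$$
A Pólya tree attains equality, with a limit in place of the upper limit. The same holds for $W_1$, with its own sharp constant, and for the prediction of any fixed number of observations. We also find the exact asymptotics for a wide class of Pólya trees. Smoothness of order $\alpha\in(0,1)$ replaces $\log\log n$ by $\frac{\alpha}{1+\alpha}\log n$, and this too is sharp.

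## 1 Introduction

Predictions about exchangeable observations fall into line with the observed frequencies as data accumulate. Cifarelli, Dolera and Regazzini (2016) measured this effect with weak probability distances, almost surely under the law of the observations. Their Theorem 4 concerns real observations and the Wasserstein distance of order one. Under a moment condition, it bounds the distance between predictive and empirical distributions by a multiple of
$$\sqrt{\log\log n/n},$$
whatever the prior. They also discuss priors carried by densities on $\mathbb R^d$ (their Proposition 6 and Remark 4), for which they state slower rates. This suggests two questions. *Is there a prior on densities in the plane for which the rate of the line survives? Can some prior do better?*

One might expect the first answer to be negative. The method of that paper bounds the predictive discrepancy by the posterior one, and the latter is governed by the distance between a law and its own sample. For the uniform law on a square that distance has order $\sqrt{\log n/n}$, by the matching theorem of Ajtai, Komlós and Tusnády (1984).

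We show that the rate $\sqrt{\log\log n/n}$ is nevertheless attained in the plane, that no prior on densities improves on it, and we identify the best constant.

Here the iterated logarithm describes typical sample sizes, not rare fluctuations. The mechanism is as follows. Suppose that the relative oscillation of the density at scale $2^{-l}$ has prior variance $1/a_l$. The predictive distribution copies the data down to squares that hold about $a_l$ observations, and is almost flat below that scale. Matching the observations inside these squares has quadratic cost $\log a_l/(4\pi n)$. The existence of a density forces $\sum_l1/a_l<\infty$, so $a_l$ exceeds $l\asymp\log n$ at most scales. The main task is to prove such a statement for arbitrary priors, which have no independence across scales.

Earlier work on merging concentrates on upper bounds and limit laws. Dolera and Regazzini (2019) obtained the rate $(\log\log n/n)^{1/(2r)}$ for $W_r$ on $\mathbb R^d$ when $r>d/2$. Berti, Crimaldi, Pratelli and Rigo (2009) and Berti, Pratelli and Rigo (2018) studied uniform distances over classes of sets. Berti, Pratelli and Rigo (2013) related absolute continuity of the directing measure to convergence of the predictive distributions in total variation. We know of no earlier sharp Wasserstein lower bound covering all priors on planar densities.

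In the matching literature, the closest result is in Section 5 of Ambrosio and Glaudo (2019). There $\log\log n/n$ bounds the quadratic cost of smoothing a uniform sample by the heat flow for a suitably chosen time. In our problem the amount of smoothing is dictated by Bayes' rule, and the question is how small it can be. The matching theorems that we use are stated in Subsection 2.3.

Section 2 collects notation and known facts. Section 3 states the results and Section 4 proves them.

## 2 Preliminaries

We describe in turn the exchangeable setting, the distances, the matching theorems and the Pólya tree priors. Lebesgue measure of a set is written $|\cdot|$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Exchangeability and prediction

Let $\xi_1,\xi_2,\dots$ be the coordinates of $(\mathbb R^2)^\infty$, with law $\rho=\int p^\infty\,q(dp)$, where $q$ is the prior. Put $\xi^{(n)}=(\xi_1,\dots,\xi_n)$, $\mathscr F_n=\sigma(\xi^{(n)})$ and $e_n=\frac1n\sum_{i\le n}\delta_{\xi_i}$.

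The directing measure $\tilde p$ is the a.s. weak limit of $e_n$. It has law $q$, and given $\tilde p$ the observations are i.i.d. with law $\tilde p$. We write $\tilde f$ for the density of its absolutely continuous part.

The conditional law of $(\xi_{n+1},\dots,\xi_{n+m})$ given $\mathscr F_n$ is $p_m(\xi^{(n)})$. We put $\hat p_n=p_1(\xi^{(n)})$, so that $\hat p_n(\cdot)=\mathsf E[\tilde p(\cdot)\mid\mathscr F_n]$.

### 2.2 The distances

Let $W_r$ be the Euclidean Wasserstein distance of order $r$, possibly infinite. To compare laws of $m$-tuples we use the permutation-invariant distance of Cifarelli, Dolera and Regazzini (2016):
$$D_{r,m}(n)^r=\inf_\pi\int W_r^r\Big(\frac1m\sum_{i=1}^m\delta_{x_i},\frac1m\sum_{i=1}^m\delta_{y_i}\Big)\,\pi(dx\,dy),$$
where $\pi$ ranges over the couplings of $p_m(\xi^{(n)})$ and $e_n^m$. Thus $D_{r,1}(n)=W_r(\hat p_n,e_n)$. In general,
$$W_r^r(\hat p_n,e_n)\le D_{r,m}(n)^r\le\frac1m\sum_{i=0}^{m-1}\mathsf E\big[W_r^r(\hat p_{n+i},e_n)\mid\mathscr F_n\big].\tag{1}$$
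The first inequality follows from the joint convexity of $W_r^r$. For the second, draw the pairs $(\xi_{n+i+1},y_{i+1})$ successively from optimal couplings of $\hat p_{n+i}$ and $e_n$. The $y_i$ are then i.i.d. with law $e_n$.

### 2.3 Random matching in the unit square

Let $U=[0,1)^2$, let $\lambda$ be the uniform law on $U$, and let $u_N$ be the empirical measure of $N$ independent points with law $\lambda$. Put $\tau_N=\sqrt{\log N/N}$. For $k\ge1$ and $N\ge2$,
$$C_k^{-1}\tau_N^k\le\mathsf E\,W_k^k(u_N,\lambda)\le C_k\tau_N^k\tag{2}$$
(Ajtai, Komlós and Tusnády 1984; see also Ledoux 2017). Moreover, the limits
$$\kappa_r^r=\lim_{N\to\infty}\tau_N^{-r}\,\mathsf E\,W_r^r(u_N,\lambda),\qquad r=1,2,\tag{3}$$
exist. Ambrosio, Stra and Trevisan (2019, Theorem 1.1) proved that $\kappa_2^2=1/(4\pi)$. The case $r=1$ is due to Huang, Wang, Wu and Meng (2026); see also Armegioiu, Goldman, Grotto and Trevisan (2026).

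Without the recent case $r=1$, our proofs give the same bounds with $\kappa_1$ read as a lower limit in lower bounds and as an upper limit in upper bounds.

### 2.4 Dyadic squares and Pólya trees

Let $\mathcal D_l$ be the family of squares $Q=x_Q+2^{-l}U$ with $x_Q\in2^{-l}\mathbb Z^2$. For a probability measure $\nu$, let $\nu^Q$ be the image of $\nu(\cdot\mid Q)$ under $x\mapsto2^l(x-x_Q)$, with $\nu^Q=\lambda$ if $\nu(Q)=0$. Let $\nu^{[l]}$ be the histogram whose density on $Q\in\mathcal D_l$ is $\nu(Q)/|Q|$. We identify histograms with their densities.

Call a positive sequence $(a_l)_{l\ge1}$ *admissible* if
$$\sum_l\frac1{a_l}<\infty,\qquad\limsup_{l\to\infty}\Big|\log\frac{a_{l+1}}{a_l}\Big|<\log4.$$
Put $s_l=2^l\sqrt{a_l}$ and $L_n=\min\{l\ge1:4^la_l\ge n\}$. Admissibility gives $\beta>1$ and $\theta\in(1/2,1)$ such that
$$s_j\le C\beta^{j-l}s_l\ \ (j\le l),\qquad n\le s_{L_n}^2\le Cn,\qquad4^{L_n}\ge n^\theta\ \text{ for large }n.\tag{4}$$

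The *Pólya tree* on $U$ with parameters $(a_l)$ divides the mass of each square $Q\in\mathcal D_{l-1}$ among its four children $R$, in proportions $(Y_R)$ with the Dirichlet law of parameters $(a_l,a_l,a_l,a_l)$. These vectors are independent. Given $\mathscr F_n$ they remain independent, and
$$\hat Y_R:=\mathsf E[Y_R\mid\mathscr F_n]=\frac{a_l+N_R}{4a_l+N_Q},\qquad N_Q:=ne_n(Q).\tag{5}$$
See Lavine (1992) and Mauldin, Sudderth and Williams (1992). The condition $\sum1/a_l<\infty$ goes back to Kraft (1964). It ensures that $\tilde p$ has a density which is positive a.e. on $U$; the argument is recalled in Subsection 4.5.

## 3 Main results

For a probability measure $p$ on $\mathbb R^2$ whose absolutely continuous part has density $f$, define
$$\gamma_1(p)=\kappa_1^2\Big(\int\sqrt f\,dx\Big)^2,\qquad\gamma_2(p)=\frac{|\{f>0\}|}{4\pi}.$$
Both belong to $[0,\infty]$ and vanish exactly when $p$ is singular. Throughout, $r\in\{1,2\}$ and $m\in\mathbb N$ are fixed.

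The first theorem makes no assumption on the prior.

**Theorem 1.** *For every prior, $\rho$-a.s.,*
$$\sum_{n\ge1}\frac1n\exp\big\{-c\,nD_{r,m}(n)^2\big\}<\infty\qquad\text{for every }c>0\text{ with }c\,\gamma_r(\tilde p)>1.\tag{6}$$
*Consequently, $\rho$-a.s. and for every $\gamma\in(0,\gamma_r(\tilde p))$, the set of $n$ with $nD_{r,m}(n)^2\le\gamma\log\log n$ has logarithmic density zero. In particular,*
$$\limsup_{n\to\infty}\frac n{\log\log n}\,D_{r,m}(n)^2\ge\gamma_r(\tilde p)\qquad(\rho\text{-a.s.}).\tag{7}$$

The proof is in Subsection 4.3. The next result shows that neither the rate nor the constant can be improved.

**Theorem 2.** *Under the Pólya tree with admissible parameters $(a_l)$,*
$$\lim_{n\to\infty}\frac n{\log a_{L_n}}\,D_{r,m}(n)^2=\gamma_r(\tilde p)\qquad(\rho\text{-a.s.}).\tag{8}$$
*In particular, if $a_l=l\log^2(l+1)$, then $\rho$-a.s.*
$$\sqrt{\frac n{\log\log n}}\,D_{1,m}(n)\to\kappa_1\int\sqrt{\tilde f}\,dx,\qquad\sqrt{\frac n{\log\log n}}\,D_{2,m}(n)\to\frac1{\sqrt{4\pi}}.$$
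*For this prior the series in (6) diverges whenever $c\,\gamma_r(\tilde p)<1$.*

See Subsection 4.6 for the proof. The densities drawn from this optimal prior are very rough. The last theorem gives the exact cost of smoothness, measured by
$$[f]_\alpha=\sup_{z\ne0}|z|^{-\alpha}\int_{\mathbb R^2}|f(x+z)-f(x)|\,dx.$$

**Theorem 3.** *Let $0<\alpha<1$. If $\tilde p$ is a.s. absolutely continuous and $\mathsf E[\tilde f]_\alpha<\infty$, then*
$$\liminf_{n\to\infty}\frac n{\log n}\,D_{r,m}(n)^2\ge\frac\alpha{1+\alpha}\,\gamma_r(\tilde p)\qquad(\rho\text{-a.s.}).$$
*The Pólya tree with $a_l=l^44^{\alpha l}$ satisfies these hypotheses, and under it the sequence on the left converges a.s. to the right-hand side.*

The proof is in Subsection 4.7. We close the section with four comments.

**Remark 1.** The customary parameters $a_l=l^2$ give the optimal order with twice the optimal constant: $nW_2^2(\hat p_n,e_n)/\log\log n\to1/(2\pi)$. Since $[\,\cdot\,]_\alpha$ is convex and translation invariant, Theorem 3 applies to every random location mixture of a Gaussian kernel whose bandwidth $h$ satisfies $\mathsf Eh^{-\alpha}<\infty$. Such priors never merge faster than $\sqrt{\log n/n}$.

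**Remark 2.** The exceptional set in Theorem 1 cannot be removed. The sequence $a_l=\min_{i\ge1}i^22^{|l-2^i|}$ is admissible, and $a_{2^i}\le i^2$. By (8), the corresponding lower limit in (7) is zero.

**Remark 3.** Absolute continuity is essential. Under a Dirichlet process on $U$ the directing measure is discrete, and the total variation distance between $\hat p_n$ and $e_n$ is $O(1/n)$. Hence $nW_2^2(\hat p_n,e_n)$ stays bounded.

**Remark 4.** The plane is the highest dimension in which a prior on densities can reach the rate of the line. In $\mathbb R^d$, if $\tilde p$ is a.s. absolutely continuous, then $\hat p_n\to\tilde p$ a.s. in total variation (Berti, Pratelli and Rigo 2013). For a small random $\varepsilon>0$, the union of the balls of radius $\varepsilon n^{-1/d}$ around $\xi_1,\dots,\xi_n$ has $\tilde p$-mass at most $1/2$ for all $n$. Therefore $\liminf n^{1/d}W_1(\hat p_n,e_n)\ge\varepsilon/2$.

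## 4 Proofs

Subsections 4.1 and 4.2 concern i.i.d. samples. They show that the empirical measure is far from *every* measure that is nearly flat on small squares, even one chosen after seeing the data. Subsections 4.3 and 4.4 establish this flatness for predictive distributions. The remaining subsections treat Pólya trees and complete the proofs.

### 4.1 Test functions on one square

Localizing a matching problem by means of potentials that vanish on the boundary is a known device; see Barthe and Bordenave (2013) and Ambrosio, Goldman and Trevisan (2022). The potential in part (ii) below comes from the linearization of Caracciolo, Lucibello, Parisi and Sicuro (2014), and the control of its Hessian follows Ambrosio and Glaudo (2019). We prove the version that we need, which is stable under perturbations in $W_1$.

**Lemma 4.** *For every $\delta\in(0,1/6)$ there are $N_0$, $B$ and $\eta_0>0$ with the following property. Let $N\ge N_0$, let $\mu$ be a probability measure on $U$ with $W_1(\mu,\lambda)\le\eta_0N^{-1/2}$, and let $\mu_N$ be the empirical measure of $N$ independent points with law $\mu$. With probability at least $1-\delta$, there are functions $\varphi_1,\varphi_2$ on $\mathbb R^2$ that vanish off $U$, have zero Lebesgue integral, and satisfy:*

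*(i) $\varphi_1$ is $1$-Lipschitz and $\int\varphi_1\,d\mu_N>(1-\delta)\kappa_1\tau_N$;*

*(ii) $\varphi_2\in C^2$, $\|\nabla\varphi_2\|_\infty\le BN^{-1/2}\log N$, $\|\nabla^2\varphi_2\|_\infty\le\delta$, and*
$$\int\Big(2\varphi_2-\frac{|\nabla\varphi_2|^2}{1-\delta}\Big)d\mu_N>(1-5\delta)\frac{\log N}{4\pi N}.$$

*Proof.* The event in question is an open set of configurations, hence measurable. We first treat $\mu=\lambda$. "With high probability" means with probability tending to one as $N\to\infty$.

*Part (i) for $\mu=\lambda$.* By the Efron–Stein inequality, the supremum of $\int\zeta\,d(u_N-\lambda)$ over any class of $1$-Lipschitz functions has variance $O(1/N)$. In particular, $W_1(u_N,\lambda)/\tau_N\to\kappa_1$ in probability.

Fix a level $l$ and put $\zeta^Q(y)=2^l\zeta(x_Q+2^{-l}y)$. Uniformly over $\|\zeta\|_\infty\le2$,
$$\int\zeta\,d(u_N-\lambda)=\sum_{Q\in\mathcal D_l,\,Q\subset U}u_N(Q)\,2^{-l}\int\zeta^Q\,d(u_N^Q-\lambda)+O_P(N^{-1/2}).\tag{9}$$
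Given the counts $N_Q=Nu_N(Q)$, each $u_N^Q$ is a uniform empirical measure. Also $u_N(Q)\to|Q|$ and $2^{-l}\tau_{N_Q}/\tau_N\to1$ in probability. Hence, with high probability and with an absolute constant $C$:

$(*)$ for every $2$-Lipschitz $\zeta$, squares of total area $s$ contribute at most $Cs\tau_N$ to the sum in (9).

Let $\varepsilon$ be a small negative power of $2$. For $|b|\le1$, let $G_{b,\varepsilon}(\nu)$ be the supremum of $\int\zeta\,d(\nu-\lambda)$ over the $1$-Lipschitz $\zeta$ for which $\zeta(x)-b\cdot x$ has oscillation at most $\varepsilon$ on $U$. Let $G(\nu)\ge0$ be the supremum over the $1$-Lipschitz $\zeta:\mathbb R^2\to[0,2\varepsilon]$ that vanish off $U$.

Averaging two test functions gives $G_{b,2\varepsilon}+G_{-b,2\varepsilon}\le2G_{0,2\varepsilon}$. By reflection in the centre of $U$, the variables $G_{b,2\varepsilon}(u_N)$ and $G_{-b,2\varepsilon}(u_N)$ have the same law. Thus $\mathsf EG_{b,2\varepsilon}(u_N)\le\mathsf EG_{0,2\varepsilon}(u_N)$. A finite $(\varepsilon/2)$-net of slopes and the variance bound now give
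$$\sup_{|b|\le1}G_{b,\varepsilon}(u_N)\le G_{0,2\varepsilon}(u_N)+O_P(N^{-1/2}).$$
If $\zeta$ is $1$-Lipschitz on $U$ and $0\le\zeta\le2\varepsilon$, then $\min\{\zeta,\operatorname{dist}(\cdot,U^c)\}$, extended by zero, is a test function for $G$. It differs from $\zeta$ by a $2$-Lipschitz function carried by the boundary squares of side $2\varepsilon$, whose total area is at most $8\varepsilon$. By $(*)$, with high probability,
$$\sup_{|b|\le1}G_{b,\varepsilon}(u_N)\le G(u_N)+C\varepsilon\tau_N.\tag{10}$$

Call $Q$ *linear* for a $1$-Lipschitz $\zeta$ if $\zeta^Q(y)-b\cdot y$ has oscillation less than $\varepsilon$ on $U$ for some $|b|\le1$. By Rademacher's theorem, there is a level at which the linear squares have total area greater than $1-\varepsilon$. This property of a given level is open in $\zeta$ for the uniform norm. By the Arzelà–Ascoli theorem, the level can therefore be chosen from a finite set depending only on $\varepsilon$.

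Take a $1$-Lipschitz $\zeta$ with $\zeta(0)=0$ and $\int\zeta\,d(u_N-\lambda)=W_1(u_N,\lambda)$, and apply (9) at its level. Use (10) for $u_N^Q$ on the linear squares, and $(*)$ on the others. With high probability,
$$W_1(u_N,\lambda)\le\sum_Qu_N(Q)2^{-l}G(u_N^Q)+C\varepsilon\tau_N\le G(u_N)+C'\varepsilon\tau_N,$$
with absolute constants. The last step uses (9) again, since rescaled test functions for the $G(u_N^Q)$ glue to a test function for $G(u_N)$.

Finally, take a nearly optimal $\zeta$ for $G(u_N)$ and a fixed Lipschitz function $\chi_0$ that vanishes off $U$ and has integral one. Subtracting $\chi_0\int\zeta\,d\lambda$ from $\zeta$ makes its integral zero. This raises the Lipschitz constant to at most $1+C\varepsilon$ and changes $\int\zeta\,d(u_N-\lambda)$ by $O_P(N^{-1/2})$. Divide by $1+C\varepsilon$ and take $\varepsilon$ small. Then (i) holds with high probability, with $\delta/2$ in place of $\delta$.

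*Part (ii) for $\mu=\lambda$.* Let $X_1,\dots,X_N$ be the sample, put $\Lambda=N^{(1-\delta)/2}$, and define
$$g(x)=\sum_{z\in\mathbb Z^2,\ 0<|z|\le\Lambda}\frac{e^{2\pi iz\cdot x}}{4\pi^2|z|^2},\qquad\psi(x)=\frac1N\sum_{j=1}^Ng(x-X_j).$$
Then $g(0)=(1-\delta)\frac{\log N}{4\pi}+O(1)$. The $L^2(\lambda)$ norms of $g,\nabla g,\nabla^2g$ are at most $C$, $C\sqrt{\log N}$, $C\Lambda$. Also $\|\nabla^kg\|_\infty\le C\Lambda^{\max(k,1)}$ for $0\le k\le3$. Bernstein's inequality on a grid of mesh $N^{-2}$ shows that, with high probability,
$$\|\psi\|_\infty+\|\nabla\psi\|_\infty\le CN^{-1/2}\log N,\qquad\|\nabla^2\psi\|_\infty\le CN^{-\delta/2}\log N.\tag{11}$$

Fix a smooth $\chi$ with compact support in the interior of $U$, such that $0\le\chi\le1$ and $\int\chi\ge1-\delta$. Put $\varphi_2=\chi\cdot(\psi-\bar\psi)$, where $\bar\psi=\int\chi\psi/\int\chi$. This function has zero integral and obeys (11) with constants depending on $\delta$. The required bounds on its derivatives follow.

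Since $\mathsf E\|\psi\|_2^2=O(1/N)$, we have $\bar\psi=O_P(N^{-1/2})$. Therefore
$$\int\varphi_2\,du_N=\frac1{N^2}\sum_{i,j}K(X_i,X_j)+O_P(1/N),\qquad K(x,y)=\chi(x)g(x-y)-\int\chi(z)g(z-y)\,dz.$$
The kernel $K$ has mean zero in each variable and bounded $L^2$ norm, so the off-diagonal terms contribute $O_P(1/N)$. The diagonal terms contribute $N^{-1}g(0)\int\chi+O_P(1/N)$. In the same way,
$$\|\nabla\psi\|_2^2=\frac1{N^2}\sum_{i,j}g(X_i-X_j)=\frac{g(0)}N+O_P(1/N).$$
Moreover, $\|\nabla\varphi_2\|_2\le\|\nabla\psi\|_2+O_P(N^{-1/2})$.

By (11), the Lipschitz constant of $|\nabla\varphi_2|^2$ is $O_P(N^{-(1+\delta)/2}\log^2N)$. By (2), its integrals under $u_N$ and $\lambda$ differ by $o_P(1/N)$. The integral in (ii) is thus at least
$$\big(2(1-\delta)^2-1-o_P(1)\big)\frac{\log N}{4\pi N},$$
which exceeds $(1-4\delta)\frac{\log N}{4\pi N}$ with high probability.

*General $\mu$.* Couple each sample point optimally with a uniform point. With probability at least $1-\delta/2$ we have $W_1(\mu_N,u_N)\le2\eta_0N^{-1/2}/\delta$. Replacing $u_N$ by $\mu_N$ then changes the integral in (i) by $o(\tau_N)$. The integrand in (ii) has Lipschitz constant at most $3BN^{-1/2}\log N$, so its integral changes by at most $6B\eta_0\log N/(\delta N)$. Take $\eta_0=\delta^2/(24\pi B)$ and $N_0$ large. ∎

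### 4.2 The distance from a sample to a locally flat measure

For $M\in\mathbb N$ let $S=[-M,M)^2$. We measure the departure of $\nu$ from flatness by
$$w_Q(\nu)=\nu(Q)\,W_1(\nu^Q,\lambda),\qquad\Omega_l(\nu)=\Big(\sum_{Q\in\mathcal D_l,\,Q\subset S}\sqrt{|Q|\,w_Q(\nu)}\Big)^4.$$

**Proposition 5.** *Let $p$ be a probability measure on $\mathbb R^2$, and let $0<\gamma<\gamma_r(p)$ and $1/2<\theta<1$. There are $M$, $A_0$ and $\eta>0$ such that, $p^\infty$-a.s., the following holds for all large $n$. For every level $l$ with $4^l\ge n^\theta$ and $A:=n4^{-l}\ge A_0$, and every probability measure $\nu$,*
$$A\,[\Omega_l(p)+\Omega_l(\nu)]\le\eta\quad\Longrightarrow\quad nW_r^2(\nu,e_n)\ge\gamma\log A.$$

*Proof.* *Choice of constants.* Note that $\gamma_r(p)^{r/2}=\kappa_r^r\int_{\{f>0\}}f^{1-r/2}$. Choose first $M$ and then $\delta\in(0,1/6)$ so that
$$(1-6\delta)\,\kappa_r^r\,\big(I-4\delta|S|\sqrt M\big)>\gamma^{r/2},\qquad I:=\int_{S\cap\{1/M<f<M\}}f^{1-r/2}.\tag{12}$$
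Take $N_0,B,\eta_0$ from Lemma 4. Choose $t\in(0,1)$ and then $\eta>0$ with
$$tM\sqrt{2M}\le\eta_0,\qquad2Bt\sqrt{2M}\le\frac\delta{4\pi},\qquad2\eta^{1/4}t^{-1/2}\le\delta|S|.$$
Let $\mathcal H_l$ consist of the $Q\in\mathcal D_l$ with $Q\subset S$ and $1/M\le p(Q)/|Q|\le M$. Since $p^{[l]}\to f$ a.e., Fatou's lemma gives
$$\liminf_{l\to\infty}\sum_{Q\in\mathcal H_l}|Q|\big(p(Q)/|Q|\big)^{1-r/2}\ge I.\tag{13}$$

*Good squares.* Call $Q\in\mathcal H_l$ *regular* if $w_Q(p)\le t|Q|A^{-1/2}$. Call a regular square *good* if $|N_Q-np(Q)|\le\delta np(Q)$ and the functions of Lemma 4 exist for $e_n^Q$, with $N=N_Q$.

On a regular square, the condition on $N_Q$ implies $A/(2M)\le N_Q\le2MA$, and hence
$$W_1(p^Q,\lambda)\le tMA^{-1/2}\le\eta_0N_Q^{-1/2}.$$
By Chebyshev's inequality and Lemma 4, a regular square is good with probability at least $1-2\delta$, once $A_0$ is large.

The total area of the regular squares that are not good thus has mean at most $2\delta|S|$. Moving one observation changes it by at most $2\cdot4^{-l}$. By the bounded differences inequality, it exceeds $3\delta|S|$ with probability at most $\exp(-\delta^2n^{2\theta-1}/2)$. There are $O(\log n)$ levels to consider. By the Borel–Cantelli lemma, a.s. for large $n$ this area is at most $3\delta|S|$ at all of them. This event does not involve $\nu$.

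Now suppose that $A[\Omega_l(p)+\Omega_l(\nu)]\le\eta$. The squares in $S$ with $w_Q(\nu)>t|Q|A^{-1/2}$ have total area at most $\eta^{1/4}t^{-1/2}$, and the same holds for $p$. Let $\mathcal G$ be the family of good squares with $w_Q(\nu)\le t|Q|A^{-1/2}$. Then $\mathcal H_l\setminus\mathcal G$ has total area at most $4\delta|S|$.

*Gluing.* Let $\varphi_{r,Q}$ be the function that Lemma 4 provides for $Q\in\mathcal G$, and put
$$\varphi(x)=\sum_{Q\in\mathcal G}2^{-rl}\varphi_{r,Q}\big(2^l(x-x_Q)\big).$$
Because $\varphi_{r,Q}$ has zero Lebesgue integral, $\nu(Q)\,|\int\varphi_{r,Q}\,d\nu^Q|\le\operatorname{Lip}(\varphi_{r,Q})\,w_Q(\nu)$.

For $r=1$ the function $\varphi$ is $1$-Lipschitz, so
$$\sqrt n\,W_1(\nu,e_n)\ge\sqrt n\int\varphi\,d(e_n-\nu)\ge\sum_{Q\in\mathcal G}|Q|\Big[(1-\delta)\kappa_1\sqrt{\frac{N_Q}A\log N_Q}-t\Big].$$

For $r=2$ we have $\|\nabla^2\varphi\|_\infty\le\delta$, so Taylor's formula gives
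$$2\varphi(x)-2\varphi(y)\le2|\nabla\varphi(x)||x-y|+\delta|x-y|^2\le\frac{|\nabla\varphi(x)|^2}{1-\delta}+|x-y|^2.$$
Integrating against any coupling of $e_n$ and $\nu$ yields
$$nW_2^2(\nu,e_n)\ge\sum_{Q\in\mathcal G}|Q|\log N_Q\Big[\frac{1-5\delta}{4\pi}-2Bt\sqrt{A/N_Q}\Big].$$

In both cases,
$$n^{r/2}W_r^r(\nu,e_n)\ge(1-6\delta)\,\kappa_r^r\Big(\log\frac A{2M}\Big)^{r/2}\sum_{Q\in\mathcal G}|Q|\big(p(Q)/|Q|\big)^{1-r/2}-|S|.$$
The sum differs from the one in (13) by at most $4\delta|S|\sqrt M$. By (12) and (13), the right-hand side exceeds $(\gamma\log A)^{r/2}$ when $A_0$ and $n$ are large. ∎

### 4.3 Proof of Theorem 1

We control flatness through the Hellinger affinity with Lebesgue measure, the functional behind the dichotomy of Kakutani (1948). For fixed $M$ put
$$H_l(\nu)=\sum_{Q\in\mathcal D_l,\,Q\subset S}\sqrt{|Q|\,\nu(Q)}\ \in[0,|S|^{1/2}].$$
It is concave in $\nu$ and nonincreasing in $l$. We claim that
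$$\Omega_l(\nu)\le C_M\big[H_l(\nu)-H_{l+i}(\nu)+4^{-i}\big]\qquad(l\ge0,\ i\ge1).\tag{14}$$
Indeed, let $h_Q=1-\sum_{R\in\mathcal D_i}\sqrt{\lambda(R)\nu^Q(R)}$. On the partition $\mathcal D_i$, the total variation distance between $\nu^Q$ and $\lambda$ is at most $\sqrt{2h_Q}$. Hence
$$W_1(\nu^Q,\lambda)\le\sqrt2\,\big(\sqrt{2h_Q}+2^{-i}\big).$$
Hölder's inequality gives $\Omega_l(\nu)\le H_l(\nu)^3\sum_Q\sqrt{|Q|\nu(Q)}\,W_1^2(\nu^Q,\lambda)$. Since $\sum_Q\sqrt{|Q|\nu(Q)}\,h_Q=H_l(\nu)-H_{l+i}(\nu)$, the claim follows.

For $4^k\le n<4^{k+1}$ and $1\le j\le k$, define
$$\Gamma_{n,j}=H_{k-j}(\hat p_n)-H_{k+j}(\hat p_n)+H_{k-j}(\tilde p)-H_{k+j}(\tilde p)\ \ge0.$$
Each $\hat p_n(Q)$ is a martingale in $n$. So $\mathsf EH_l(\hat p_n)$ is nonincreasing in $n$ as well as in $l$. It follows that the bounded nonincreasing sequence $y_k=\mathsf EH_k(\hat p_{4^k})+\mathsf EH_k(\tilde p)$ satisfies
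$$\mathsf E\,\Gamma_{n,j}\le y_{k-j}-y_{k+j}.$$
Summing over $n$ and telescoping,
$$\mathsf E\sum_{n\ge4^j}\frac{\Gamma_{n,j}}n\le3\sum_{k\ge j}(y_{k-j}-y_{k+j})\le12j|S|^{1/2}.$$
Therefore, $\rho$-a.s.,
$$\sum_{j\ge1}4^{-\varepsilon j}\sum_{n\ge4^j}\frac{\Gamma_{n,j}}n<\infty\qquad\text{for all }\varepsilon>0\text{ and }M\in\mathbb N.\tag{15}$$

Condition on $\tilde p=p$, and let $c$ be rational with $c\gamma_r(p)>1$. Choose $\gamma<\gamma_r(p)$ with $c\gamma=1+\varepsilon>1$, and take $M,A_0,\eta$ from Proposition 5 with $\theta=3/5$.

We use the levels $l=k-j$ with $j_0\le j\le J:=\lfloor k/3\rfloor$. For them $4^j\le A<4^{j+1}$, and $4^l\ge n^{3/5}$ when $n$ is large. By (14) with $i=2j$,
$$A\,[\Omega_l(p)+\Omega_l(\hat p_n)]\le4C_M\big[4^j\Gamma_{n,j}+2\cdot4^{-j}\big].$$
Fix $j_0\ge1$ with $4^{j_0}\ge A_0$ and $8C_M4^{-j_0}\le\eta/2$, and put $\eta'=\eta/(8C_M)$. Write $E_n=\exp\{-cnW_r^2(\hat p_n,e_n)\}$. Proposition 5 shows that, a.s. for large $n$ and all $j_0\le j\le J$,
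$$4^j\Gamma_{n,j}\le\eta'\quad\Longrightarrow\quad E_n\le4^{-(1+\varepsilon)j}.\tag{16}$$

If the hypothesis of (16) holds for all these $j$, then $E_n\le4^{-J}\le Cn^{-1/3}$. Otherwise let $j$ be the first index at which it fails. Apply (16) to $j-1$ if $j>j_0$, and use $E_n\le1$ if $j=j_0$. In either case,
$$E_n\le C4^{-(1+\varepsilon)j}\le(C/\eta')\,4^{-\varepsilon j}\Gamma_{n,j}.$$
So (15) gives $\sum_nE_n/n<\infty$. By (1) and monotonicity in $c$, this proves (6).

Finally, take $c=1/\gamma$ in (6). The sum of $1/(n\log n)$ over the $n\ge3$ with $nD_{r,m}(n)^2\le\gamma\log\log n$ is then finite. By Kronecker's lemma these $n$ have logarithmic density zero, and (7) follows. ∎

### 4.4 A lower bound for all large sample sizes

When the roughness of $\tilde p$ is controlled at every scale, there is no exceptional set.

**Lemma 6.** *Let $(a_l)$ be admissible, and suppose that $Z_0=\sup_{l\ge1}\sqrt{a_l}\sum_{Q\in\mathcal D_l}w_Q(\tilde p)$ is integrable. Then*
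$$\liminf_{n\to\infty}\frac n{\log a_{L_n}}\,D_{r,m}(n)^2\ge\gamma_r(\tilde p)\qquad(\rho\text{-a.s.}).$$

*Proof.* By Kantorovich duality, $w_Q$ is a supremum of linear functionals. Hence $w_Q(\hat p_n)\le\mathsf E[w_Q(\tilde p)\mid\mathscr F_n]$. The variable $Z_*=Z_0+\sup_n\mathsf E[Z_0\mid\mathscr F_n]$ is a.s. finite, and the Cauchy–Schwarz inequality gives
$$\Omega_l(\tilde p)+\Omega_l(\hat p_n)\le|S|^2Z_*^2/a_l.$$
Condition on $\tilde p$, fix $\gamma\in(0,\gamma_r(\tilde p))$, and apply Proposition 5 with the $\theta$ of (4) and $l=L_n+i$. By (4), $A/a_l=n/s_l^2\le C\beta^{-2i}$. So the hypothesis of the proposition holds for a random $i$ that does not depend on $n$. For this $i$ we have $A\to\infty$ and $\log A\sim\log a_{L_n}$. Use (1) and let $\gamma\uparrow\gamma_r(\tilde p)$. ∎

### 4.5 Estimates for Pólya trees

Here the prior is a Pólya tree with admissible parameters. All squares lie in $U$, and $\|\cdot\|_k$ is the norm of $L^k(\lambda)$. We write $\Delta_l\nu=\nu^{[l]}-\nu^{[l-1]}$.

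*A transport inequality.* Let $\mu,\nu$ be absolutely continuous probability measures on $U$, and let $\nu$ have density $f>0$. On each square of $\mathcal D_{l-1}$, the function $\Delta_l(\mu-\nu)$ is a combination of the three $\pm1$-valued Haar functions. Each of these is the divergence of a field supported in the square and bounded by $2^{-l}$: integrate it along a coordinate direction in which it has mean zero.

Summing, we obtain a field $v$ with $\operatorname{div}v=\nu-\mu$ such that, for every $k\ge1$,
$$\|v\|_k\le C\sum_{l\ge1}2^{-l}\|\Delta_l(\mu-\nu)\|_k,\qquad W_k^k(\mu,\nu)\le k^k\int|v|^kf^{1-k}\,d\lambda.\tag{17}$$
For $k=1$ the second inequality is Kantorovich duality. For $k>1$ it is the Benamou–Brenier bound (Ambrosio, Gigli and Savaré 2008, Theorem 8.3.1) along the path $t\nu+(1-t)\mu\ge t\nu$, since $\int_0^1t^{1/k-1}dt=k$. Compare Ledoux (2017) and Peyre (2018).

*Moments.* Let $Y_l(x)=Y_R$ for $x\in R\in\mathcal D_l$, and put
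$$V_l=\sqrt{a_l}\,(4Y_l-1),\qquad P_{j,l}=\prod_{j<i\le l}4Y_i,\qquad F=\sup_{0\le j\le l}P_{j,l}.$$
For fixed $x$, the $Y_l(x)$ are independent with laws $\mathrm{Beta}(a_l,3a_l)$. Hence every moment of $V_l(x)$ is bounded in $l$. Also, for each integer $k$, positive or negative, $\mathsf E(4Y_l)^k=1+O(1/a_l)$ as $l\to\infty$.

Given an integer $k\ge2$, choose $l_0$ with $a_l>k$ for all $l>l_0$. Since $\sum1/a_l<\infty$, the martingale $(P_{l_0,l})_{l\ge l_0}$ and the submartingale $(1/P_{l_0,l})_{l\ge l_0}$ are bounded in $L^k$. Moreover,
$$F\le4^{l_0}\sup_lP_{l_0,l}\cdot\sup_lP_{l_0,l}^{-1}.$$
By Doob's inequality, $F$ has all moments under $\rho\otimes\lambda$. It follows that $\tilde p^{[l]}=P_{0,l}$ converges in $L^1$ to an a.e. positive limit $\tilde f$, which is the density of $\tilde p$.

From now on fix the $l_0$ that corresponds to $k=2$, and put
$$Z=\sup_l\|FV_l\|_4,\qquad Z'=\|1/P_{l_0,\infty}\|_2.$$
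Then $\mathsf EZ'^2<\infty$. We also have $Z^4\le\int F^8d\lambda+\sup_l\int V_l^8d\lambda$. The variable $\int V_l^8d\lambda$ is an average of $4^{l-1}$ independent terms with bounded second moments. Its mean is therefore bounded and its standard deviation is at most $C2^{-l}$. Hence $\mathsf EZ^4<\infty$.

Since $\Delta_l\tilde p=a_l^{-1/2}P_{0,l-1}V_l$,
$$\|\Delta_l\tilde p\|_4\le Za_l^{-1/2},\qquad\|\Delta_l\hat p_n\|_4\le\mathsf E[Z\mid\mathscr F_n]\,a_l^{-1/2}.\tag{18}$$
For $Q\in\mathcal D_l$, the histogram increments of $\tilde p^Q$ are the rescaled functions $a_i^{-1/2}P_{l,i-1}V_i$, $i>l$. By (4), $\sum_{i>l}2^{l-i}a_i^{-1/2}\le Ca_l^{-1/2}$. Applying (17) with $\nu=\lambda$ gives
$$\sum_{Q\in\mathcal D_l}w_Q(\tilde p)\le CZa_l^{-1/2},\qquad\mathsf E\,W_k^k(\tilde p^Q,\lambda)\le C_k\,a_l^{-k/2}.\tag{19}$$

*The predictive distribution is close to a histogram of the data.* We prove that, with $L=L_n$,
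$$\max_{0\le i<m}\mathsf E\big[W_2^2(e_n^{[L]},\hat p_{n+i})\mid\mathscr F_n\big]=O(1/n)\qquad(\rho\text{-a.s.}).\tag{20}$$

Let $d_Q=n\hat p_n(Q)-N_Q$, so that $d_U=0$. For a child $R\in\mathcal D_l$ of $Q$, formula (5) gives
$$d_R=\hat Y_R\,d_Q+a_l(1-4\hat Y_R).$$
Solve this recursion and use the posterior independence of the levels to get
$$(\hat p_n-e_n)^{[l]}=-\frac1n\sum_{j=1}^l2^js_j\,\mathsf E[V_jP_{j,l}\mid\mathscr F_n].$$
The $L^4$ norm of this function is at most $C2^ls_l\,\mathsf E[Z\mid\mathscr F_n]/n$.

Let $L\ge1$ be arbitrary for the moment, and let $v$ be the field in (17) for $\mu=e_n^{[L]}$ and $\nu=\hat p_n$. Use the last bound for $l\le L$, the second bound in (18) for $l>L$, and (4). This gives
$$\|v\|_4\le C\Big(\frac{s_L}n+\frac1{s_L}\Big)\mathsf E[Z\mid\mathscr F_n].$$
The density of $\hat p_n$ is $\hat f_n=\hat p_n^{[l_0]}\,\mathsf E[P_{l_0,\infty}\mid\mathscr F_n]$. With $\sigma_n=\min_{Q\in\mathcal D_{l_0}}\hat p_n(Q)$, Jensen's inequality gives $\|1/\hat f_n\|_2\le\sigma_n^{-1}\mathsf E[Z'\mid\mathscr F_n]$. Hence (17) yields
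$$W_2^2(e_n^{[L]},\hat p_n)\le4\|v\|_4^2\,\|1/\hat f_n\|_2\le\frac C{\sigma_n}\Big(\frac{s_L}n+\frac1{s_L}\Big)^2\mathsf E[Z^4+Z'^2\mid\mathscr F_n].$$

Apply this at time $n+i$ with $L=L_n$. By (5), $\sigma_{n+i}\ge\sigma_n/C$ for $i<m$. Also $W_2^2(e_n^{[L]},e_{n+i}^{[L]})\le2m/n$, because the total variation distance is at most $m/n$. So the left-hand side of (20) is at most
$$\frac Cn\Big(1+\sigma_n^{-1}\mathsf E[Z^4+Z'^2\mid\mathscr F_n]\Big).$$
The conditional expectation converges a.s., and $\sigma_n$ has an a.s. positive limit. This proves (20).

### 4.6 Proof of Theorem 2

The lower bound in (8) follows from Lemma 6 and the first inequality in (19).

For the upper bound put $L=L_n$ and $A=n4^{-L}$, so that $a_L/C\le A\le a_L$. Take $n$ large enough that $A\ge1$. By (1), (20) and Minkowski's inequality,
$$D_{r,m}(n)\le W_r(e_n,e_n^{[L]})+O(n^{-1/2})\qquad(\rho\text{-a.s.}).\tag{21}$$
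Put $z_Q=N_Q/A$. These numbers have average one over the $4^L$ squares of $\mathcal D_L$ in $U$. Transporting within each square gives
$$n^{r/2}W_r^r(e_n,e_n^{[L]})\le4^{-L}\sum_QT_Q,\qquad T_Q=z_Q^{1-r/2}\big(\sqrt{N_Q}\,W_r(e_n^Q,\lambda)\big)^r,\tag{22}$$
with $T_Q=0$ if $N_Q=0$.

Let $\mathscr N$ be the $\sigma$-field generated by the counts $N_Q$, $Q\in\mathcal D_L$. The measures $\tilde p^Q$ are independent of each other and of $\mathscr N$. Given $\mathscr N$, the $e_n^Q$ are therefore independent, and $e_n^Q$ is the empirical measure of $N_Q$ draws from $\tilde p^Q$. Couple each draw optimally with a uniform point. By (19), on $\{N_Q=N\}$,
$$\mathsf E[W_k^k(e_n^Q,\lambda)\mid\mathscr N]^{1/k}\le\big(\mathsf EW_k^k(u_N,\lambda)\big)^{1/k}+C_kA^{-1/2}.\tag{23}$$

*Fluctuations.* We have $T_Q\le z_Q+N_QW_{16}^2(e_n^Q,\lambda)$. So (2) and (23) give $\mathsf E[T_Q^8\mid\mathscr N]\le C(\log n+z_Q)^8$. Given $\tilde p$, the count $N_Q$ is binomial with mean at most $AF(x_Q)$, so $\mathsf Ez_Q^8\le C$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $\mathscr N$, yields
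$$\mathsf E\Big|4^{-L}\sum_Q\big(T_Q-\mathsf E[T_Q\mid\mathscr N]\big)\Big|^8\le C4^{-4L}\log^8n\le Cn^{-2}\log^8n.$$
By the Borel–Cantelli lemma, the centred average tends to zero a.s.

*Conditional means.* Fix $\delta>0$. By (3), (23) with $k=r$, and $\log N_Q\le\log A+z_Q$,
$$\sqrt{N_Q}\ \mathsf E[W_r^r(e_n^Q,\lambda)\mid\mathscr N]^{1/r}\le(\kappa_r+\delta)\sqrt{\log A}+C_\delta(1+\sqrt{z_Q}).$$
Since the $z_Q$ have average one, it follows that
$$4^{-L}\sum_Q\mathsf E[T_Q\mid\mathscr N]\le(\kappa_r+2\delta)^r(\log A)^{r/2}\,4^{-L}\sum_Qz_Q^{1-r/2}+C_\delta.$$
For $r=2$ the last average is $1=|\{\tilde f>0\}|$. For $r=1$ it is $H_L(e_n)$, which is at most $H_l(e_n)$ for every $l\le L$. For fixed $l$ we have $H_l(e_n)\to H_l(\tilde p)$ a.s., and $H_l(\tilde p)\to\int\sqrt{\tilde f}$ as $l\to\infty$. So the upper limit of this average is at most $\int\sqrt{\tilde f}$.

Combine these estimates with (21) and (22), and let $\delta\downarrow0$. This proves (8).

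If $a_l=l\log^2(l+1)$, then $L_n\sim\log n/\log4$ and $\log a_{L_n}\sim\log\log n$, which gives the two stated limits. The terms of the series in (6) are then $n^{-1}(\log n)^{-c\gamma_r(\tilde p)+o(1)}$. The series thus diverges when $c\gamma_r(\tilde p)<1$. ∎

### 4.7 Proof of Theorem 3

If $p$ has density $f$, then
$$\sum_{Q\in\mathcal D_l}w_Q(p)\le\int|f-p^{[l]}|\,dx\le4^l\int_{[-2^{-l},2^{-l}]^2}\int|f(x+z)-f(x)|\,dx\,dz\le C2^{-\alpha l}[f]_\alpha.$$
Lemma 6 therefore applies with $a_l=4^{\alpha l}$. For this sequence $\log a_{L_n}\sim\frac\alpha{1+\alpha}\log n$, and the lower bound follows.

The sequence $a_l=l^44^{\alpha l}$ is admissible and gives the same asymptotics for $\log a_{L_n}$. Theorem 2 then gives the stated limit. It remains to check that $\mathsf E[\tilde f]_\alpha<\infty$ for this prior.

An integrable function $g$ that is constant on the squares of $\mathcal D_l$ satisfies
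$$\int|g(x+z)-g(x)|\,dx\le C\min\{1,2^l|z|\}\int|g|\,dx,$$
so that $[g]_\alpha\le C2^{\alpha l}\int|g|\,dx$. Apply this to the terms of $\tilde f=\mathbf 1_U+\sum_{l\ge1}\Delta_l\tilde p$. By (18),
$$[\tilde f]_\alpha\le C+CZ\sum_{l\ge1}l^{-2},$$
which is integrable. ∎
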